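\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{A short proof of the lock-in probability bound for stochastic approximation schemes with set-valued maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yaji and Bhatnagar proved that a stochastic approximation scheme with set-valued drift, once observed near an attracting set of its mean field at a late iteration, converges to that set except with exponentially small probability. Their theorem does not assume that the iterates are stable. We give a short, self-contained proof under the same hypotheses. Dividing each noise term by one plus the norm of the current iterate gives a single martingale, which can be estimated without knowing anything about the iterates. The rest is deterministic and consists of applying the Arzel\`a--Ascoli theorem to a sequence of shortest counterexamples. The proof needs no approximation of the drift, no union bound over time windows and no theory of chain transitive sets. It also shows in a few lines that resetting the iterates stabilizes the scheme.
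\end{abstract}

\section{Introduction}
\label{intro}

Many problems in optimization and control ask for a zero of a function $f:\R^d\to\R^d$ whose values can only be observed with error. Stochastic approximation looks for one through the recursion
\begin{equation}
\label{single}
X_{n+1}=X_n+a(n)\left(f(X_n)+M_{n+1}\right),
\end{equation}
in which $a(n)$ is a step size and $M_{n+1}$ is the error. If $f$ is Lipschitz and the errors average out, then bounded sample paths inherit their long-run behavior from the o.d.e.\ $\dot x=f(x)$; see \cite{kc,borkartxt}.

Discontinuous drifts, unknown controls and bounded biases are accommodated by allowing the drift to be any element of a set $F(X_n)$. The o.d.e.\ then becomes the differential inclusion (DI) $\dot x\in F(x)$. The convergence theory in this setting is due to Bena\"im, Hofbauer and Sorin \cite{bhs}.

Both theories presuppose \emph{stability}, meaning $\sup_n\|X_n\|<\infty$, and this is often the hardest hypothesis to check. One way around it is to estimate the \emph{lock-in probability}: the probability of convergence to an attracting set, given that the iterate of index $n_0$ lies near it. Borkar \cite{borkarlkp} did this for recursion \eqref{single}, and Kamal \cite{kamal} treated noise with exponential tails. For set-valued drifts, Faure and Roth \cite{fr} proved convergence to an attractor with positive probability when the iterates are confined to a compact set. Yaji and Bhatnagar \cite{yb} obtained an exponential lock-in bound without any such confinement. The purpose of this paper is to simplify the proof of their bound.

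\subsection{Contributions and organization of the paper}

The bound, which is Theorem 3.2 of \cite{yb}, reads
\[
\PP\left(X_n\to A\mid X_{n_0}\in\cO'\right)\geq 1-2de^{-\tilde K/b(n_0)},\qquad b(n):=\sum_{j\geq n}a(j)^2,
\]
where $A$ is an attracting set and $\cO'$ is a suitable neighborhood of it. Section \ref{recass} lists the assumptions. Section \ref{earlier} describes the earlier arguments, and section \ref{mr} states the theorem in full.

The proof is in section \ref{proof}. The obstacle is a circularity: the noise is bounded only in terms of the iterates, and the iterates stay bounded only if the noise is small. In \cite{borkarlkp,kamal,yb} this is resolved by alternating between the two estimates over infinitely many time windows. We avoid it by estimating only the martingale
\[
\sum_{j<n}a(j)\frac{M_{j+1}}{1+\|X_j\|},
\]
whose increments have deterministic bounds. The factor $1+\|X_j\|$ is restored at no cost, because a limit of interpolated iterates is recognized as a solution of the DI on short time intervals, where that factor is almost constant.

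The individual devices have precedents. Applying the Arzel\`a--Ascoli theorem to interpolated iterates is the method of Kushner and Clark \cite{kc}, and identifying the limit through its difference quotients is classical \cite[\S7]{filippov}. The closest earlier argument is that of Faure and Roth \cite{fr}, who already use compactness in place of a Lipschitz comparison of trajectories. Lemma \ref{long} below is a discrete form of the robustness of asymptotic stability for inclusions (compare \cite{cls} and \cite[Lemma 2.6]{fr}). Andrieu, Moulines and Priouret \cite{amp} separate a deterministic stability statement from the noise estimate, using a Lyapunov function. Noise is rescaled by the size of the iterates in the stability proofs of \cite{tsitsiklis,borkarmeyn}. The quotient $\|M_{j+1}\|/(1+\|X_j\|)$ also appears in the hypotheses of \cite{borkarlkp,kamal}, although the martingales estimated there are unscaled. Our contribution is to base the whole lock-in argument on the one scaled martingale, which reduces it to three short lemmas.

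Section \ref{appl} states the second theorem of \cite{yb}, on stabilization by resetting, and section \ref{proofreset} derives it from the same lemmas. Section \ref{concl} concludes. Numbered references to \cite{fr} and \cite{yb} follow the arXiv versions.

\section{Recursion and assumptions}
\label{recass}

We work in the setting of \cite{yb}. The $\R^d$-valued random variables $\{X_n\}_{n\geq0}$ and $\{M_n\}_{n\geq1}$ are defined on $(\Omega,\mathscr F,\PP)$ and satisfy
\begin{equation}
\label{rec}
X_{n+1}-X_n-a(n)M_{n+1}\in a(n)F(X_n),\qquad n\geq0.
\end{equation}
The norm is Euclidean, and $U$ is the closed unit ball. We assume the following.
\begin{itemize}
\item[(A1)] The map $F$ has a closed graph and non-empty, compact, convex values. Moreover $\|v\|\leq K(1+\|x\|)$ whenever $v\in F(x)$.
\item[(A2)] The step sizes are positive numbers with $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
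\item[(A3)] With $\mathscr F_n:=\sigma(X_m,M_m,\ m\leq n)$, we have $\EE[M_{n+1}\mid\mathscr F_n]=0$ and $\|M_{n+1}\|\leq K(1+\|X_n\|)$ almost surely, for all $n\geq0$.
\end{itemize}
Enlarging the constants if necessary, we use the same $K\geq1$ in (A1) and (A3). We put $t(n):=\sum_{j<n}a(j)$. By (A2), $t(n)\uparrow\infty$ and $b(n)\downarrow0$.

The \emph{mean field} of \eqref{rec} is the DI
\begin{equation}
\label{di}
\dot x\in F(x).
\end{equation}
A solution is a locally absolutely continuous function satisfying \eqref{di} almost everywhere. Under (A1), a solution defined on all of $\R$ passes through each point \cite[Ch.~2]{aubin}. We use this only to note that a solution on a compact interval extends to $\R$ by concatenation.

Assumption (A1) also makes $F$ upper semicontinuous: for $z\in\R^d$ and $\eta>0$,
\begin{equation}
\label{usc}
F(x)\subseteq F(z)+\eta U\quad\text{for all $x$ close enough to $z$}.
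\end{equation}
Otherwise there would be $x_i\to z$ and $v_i\in F(x_i)$ at distance more than $\eta$ from $F(z)$. The $v_i$ are bounded, and any limit point of them contradicts the closedness of the graph.

\section{Lock-in probability for stochastic recursive inclusions}

Write $\Phi(t,p)$ for the set of values at time $t$ of the solutions of \eqref{di} that equal $p$ at time $0$. Write $N^\epsilon(A):=\{x:\operatorname{dist}(x,A)<\epsilon\}$. A compact set $A$ is \emph{attracting}, with \emph{fundamental neighborhood} an open set $\cO\supseteq A$, if for each $\epsilon>0$ there is a $T>0$ such that
\[
\Phi(t,p)\subseteq N^\epsilon(A)\quad\text{for all }t\geq T\text{ and }p\in\cO.
\]
The set $A$ need not be invariant. By $X_n\to A$ we mean $\operatorname{dist}(X_n,A)\to0$.

\subsection{Summary of the earlier analysis}
\label{earlier}

The proof in \cite[Sec.~5]{yb} has four stages.
\begin{itemize}
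\item[(a)] The map $F$ is approximated from outside by locally Lipschitz set-valued maps, built from partitions of unity. These are parametrized by Steiner selections, and their solution sets are shown to converge to that of \eqref{di}.
\item[(b)] Time is cut into windows. On each window the iterates are compared with the solution of a controlled o.d.e.
\item[(c)] The noise on each window is estimated conditionally on success in all previous windows, and the resulting series of probabilities is summed.
\item[(d)] On the surviving sample paths the iterates are bounded. Their convergence is then deduced from the theory of asymptotic pseudotrajectories and internally chain transitive sets in \cite{bhs}.
\end{itemize}
Faure and Roth \cite{fr} use a closedness property of a set-valued integral operator instead of (a) and the Lipschitz comparison in (b). They too sum noise estimates over windows and rely on (d). Since they assume bounded iterates and bounded noise, the circularity described above does not arise for them. Our proof uses neither that operator nor any of (a)--(d).

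\subsection{Main result and its implications}
\label{mr}

\begin{itemize}
\item[(A4)] The set $A$ is attracting for \eqref{di}, with fundamental neighborhood $\cO$.
\end{itemize}
Fix an open set $\cO'\supseteq A$ whose closure $\overline{\cO'}$ is compact and contained in $\cO$.

\begin{theorem}[Lock-in probability; {\cite[Thm.~3.2]{yb}}]
\label{main}
Assume \textup{(A1)--(A4)}. There is a $\tilde K>0$, depending only on $d$, $F$, $K$, $A$ and $\cO'$, with the following property. If $n_0\geq0$, and $E\in\mathscr F_{n_0}$ satisfies $E\subseteq\{X_{n_0}\in\cO'\}$ and $\PP(E)>0$, then
\[
\PP\left(X_n\to A\mid E\right)\geq1-2de^{-\tilde K/b(n_0)}.
\]
\end{theorem}

In \cite{yb} the bound is stated for $n_0$ beyond a threshold $N_0$. We can omit the threshold because, with our $\tilde K$, the right side is negative until the steps are small.

Since $b(n_0)\to0$, the lock-in probability tends to one as $n_0\to\infty$. A second implication is the following convergence criterion, which we obtain in the course of proving the theorem.

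\begin{corollary}[{\cite[Cor.~3.3]{yb}}]
\label{recur}
Assume \textup{(A1)--(A4)}. Almost surely, if $X_n\in\cO'$ for infinitely many $n$, then $X_n\to A$.
\end{corollary}

\section{Application: Stabilization via resetting}
\label{appl}

Algorithm 1 of \cite{yb} can be described as follows. Fix a point $x_*$, a number $T_W>0$ and radii $\|x_*\|<r_0<r_1<\cdots$ tending to infinity. Put $\ell_0:=0$ and $\ell_{i+1}:=\min\{n:t(n)\geq t(\ell_i)+T_W\}$. Starting from $X_0=X'_0=x_*$, generate
\[
X_{n+1}-X'_n-a(n)M_{n+1}\in a(n)F(X'_n).
\]
Here $X'_n=X_n$, unless there is a \emph{reset} at $n$, in which case $X'_n=x_*$. Resets occur only at \emph{checks}, and the first check is at $\ell_1$. Let $k$ count the resets made so far. A check at $n=\ell_i$ produces a reset if and only if $\|X_n\|>r_k$. The next check is at $\ell_{i+2^k}$, with the updated value of $k$.

Assumptions (A3) and (A4) are replaced by the following.
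\begin{itemize}
\item[(A3)$'$] Assumption (A3) holds with $\|X'_n\|$ in place of $\|X_n\|$.
\item[(A4)$'$] The compact set $A$ is globally attracting, in the form used in \cite[Sec.~6, Step 1]{yb}: every open ball about the origin that contains $A$ is a fundamental neighborhood of $A$.
\end{itemize}

\begin{theorem}[Finite resets; {\cite[Thm.~4.1, Cor.~4.2]{yb}}]
\label{resets}
Assume \textup{(A1)}, \textup{(A2)}, \textup{(A3)}$'$ and \textup{(A4)}$'$. Almost surely, there are only finitely many resets and $X'_n\to A$.
\end{theorem}

\section{Proof of the lock-in probability theorem (Thm.~\ref{main})}
\label{proof}

The proof has three parts, of which only the last involves probability.
\begin{itemize}
\item[(a)] We define $\delta$-paths, which model finite stretches of the recursion. As $\delta\to0$, those of bounded duration approach solutions of \eqref{di}.
\item[(b)] We deduce that, for small $\delta$, every long $\delta$-path from $\cO'$ ends near $A$.
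\item[(c)] We show that, with high probability, all stretches of the recursion after index $n_0$ are $\delta$-paths.
\end{itemize}

\subsection{Discrete paths and solutions of the mean field}

\begin{definition}
Let $\delta>0$. A \emph{$\delta$-path} from $x_0$ to $x_n$, where $n\geq1$, consists of points $x_0,\dots,x_n\in\R^d$, steps $h_0,\dots,h_{n-1}\in(0,\delta]$ and vectors $w_0,\dots,w_{n-1}\in KU$ such that
\begin{align}
x_{j+1}-x_j&\in h_j\bigl(F(x_j)+(1+\|x_j\|)w_j\bigr) &&\text{for }0\leq j<n,\label{step}\\
\Bigl\|\sum_{j=i}^{m}h_jw_j\Bigr\|&\leq\delta &&\text{for }0\leq i\leq m<n.\label{small}
\end{align}
The \emph{time} of the vertex $x_j$ is $h_0+\dots+h_{j-1}$. The \emph{duration} of the path is the time of $x_n$.
\end{definition}

Cutting a $\delta$-path at an interior vertex gives two $\delta$-paths.

\begin{lemma}
\label{limit}
For each $k\geq1$, let a $(1/k)$-path from $p_k$ to $q_k$ of duration $\tau_k$ be given. If $p_k\to p$ and $\tau_k\to\tau\in(0,\infty)$ along a subsequence, then along a further subsequence $q_k$ converges to a point of $\Phi(\tau,p)$.
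\end{lemma}

\begin{proof}
Restrict $k$ to the given subsequence, and put $S:=\sup_k\tau_k$. By \eqref{step} and (A1), every step satisfies
\[
\|x_{j+1}-x_j\|\leq2Kh_j(1+\|x_j\|),\qquad\text{and hence}\qquad 1+\|x_{j+1}\|\leq e^{2Kh_j}(1+\|x_j\|).
\]
So $1+\|x_j\|\leq R:=e^{2KS}\sup_k(1+\|p_k\|)$ at every vertex of every path. Let $y_k:[0,S]\to\R^d$ interpolate the $k$th path linearly between its vertex times and equal $q_k$ after time $\tau_k$. These functions are uniformly bounded and $L$-Lipschitz, with $L:=2KR$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to an $L$-Lipschitz function $y$. Along it, $q_k=y_k(\tau_k)\to y(\tau)$, and $y(0)=p$. It remains to show that $\dot y(t)\in F(y(t))$ at each $t\in(0,\tau)$ where $y$ is differentiable.

Fix such a $t$ and an $\eta>0$. Put $z:=y(t)$ and $C:=F(z)+2\eta U$, a compact convex set. By \eqref{usc}, there is an $r\in(0,\eta/K]$ such that $F(x)\subseteq F(z)+\eta U$ for $\|x-z\|\leq r$. Then
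\begin{equation}
\label{freeze}
F(x)+(1+\|x\|)w\subseteq C+(1+\|z\|)w\qquad\text{whenever }\|x-z\|\leq r\text{ and }\|w\|\leq K.
\end{equation}

Take $s\in(t,\tau)$ with $L(s-t)<r$, and take $k$ so large that $\tau_k>s$ and $1/k<s-t$. Let $t_k$ and $s_k$ be the last vertex times of the $k$th path that do not exceed $t$ and $s$, respectively. They are within $1/k$ of $t$ and $s$. On $[t_k,s_k]$ we have $\|y_k(\cdot)-z\|\leq L(s-t)+\|y_k(t)-z\|$, which is less than $r$ for large $k$. By \eqref{step} and \eqref{freeze}, each step in this interval therefore satisfies
\[
x_{j+1}-x_j\in h_jC+(1+\|z\|)h_jw_j.
\]
Sum over these steps. The convexity of $C$ and \eqref{small} give
\[
y_k(s_k)-y_k(t_k)\in(s_k-t_k)\,C+\frac{1+\|z\|}{k}\,U.
\]
Letting $k\to\infty$, we get $(y(s)-y(t))/(s-t)\in C$. Letting $s\downarrow t$, we get $\dot y(t)\in F(z)+2\eta U$. Since $\eta$ is arbitrary and $F(z)$ is closed, $\dot y(t)\in F(z)$.
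\end{proof}

\subsection{Long paths end near the attracting set}

\begin{lemma}
\label{long}
For each $\epsilon>0$ there are $T(\epsilon)>0$ and $\delta(\epsilon)>0$ such that every $\delta(\epsilon)$-path that starts in $\cO'$ and has duration at least $T(\epsilon)$ ends in $N^\epsilon(A)$.
\end{lemma}

\begin{proof}
Decreasing $\epsilon$, we may assume that $N^\epsilon(A)\subseteq\cO'$. By (A4), choose $T=T(\epsilon)>0$ such that $\Phi(t,p)\subseteq N^\epsilon(A)$ for all $t\geq T$ and $p\in\overline{\cO'}$. Call a path \emph{bad} if it starts in $\cO'$, has duration at least $T$, and ends outside $N^\epsilon(A)$. Suppose that a bad $(1/k)$-path exists for every $k\geq1$. For each $k$, choose one with the fewest steps, say from $p_k$ to $q_k$ and of duration $\tau_k$.

We claim that $\tau_k\leq2T+1$. If not, cut the path at its first vertex whose time is at least $T$. That time is at most $T+1$, so both pieces have duration at least $T$, and both have fewer steps than the whole. If the cut vertex is outside $N^\epsilon(A)$, the first piece is bad. Otherwise the cut vertex is in $\cO'$, and the second piece is bad. Either case contradicts minimality.

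So along a subsequence $\tau_k\to\tau\in[T,2T+1]$ and $p_k\to p\in\overline{\cO'}$. By Lemma \ref{limit}, the $q_k$ have a limit point in $\Phi(\tau,p)\subseteq N^\epsilon(A)$. This is impossible, since $N^\epsilon(A)$ is open and contains no $q_k$. Hence for some $k$ there is no bad $(1/k)$-path, and we take $\delta(\epsilon):=1/k$.
\end{proof}

\subsection{Probability bound for the scaled noise terms}

Define
\[
W_j:=\frac{M_{j+1}}{1+\|X_j\|},\qquad
\xi_n:=\sum_{j<n}a(j)W_j,\qquad
\rho_n:=\max\Bigl\{\sqrt{b(n)},\ \sup_{i,m\geq n}\|\xi_m-\xi_i\|\Bigr\}.
\]
Since $X_j$ is $\mathscr F_j$-measurable, (A3) gives $\EE[W_j\mid\mathscr F_j]=0$ and $\|W_j\|\leq K$ almost surely.

We use the maximal Azuma--Hoeffding inequality \cite{hoeffding,azuma}, whose proof is recalled in Appendix \ref{app}. It says that if $\{S_m\}_{m\geq n}$ is a real martingale with $S_n=0$ and $|S_{j+1}-S_j|\leq c_j$, for constants $c_j>0$ with $V:=\sum_{j\geq n}c_j^2<\infty$, then
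\begin{equation}
\label{ah}
\PP\Bigl(\sup_{m\geq n}|S_m|>\lambda\Bigr)\leq2e^{-\lambda^2/(2V)}\qquad\text{for all }\lambda>0.
\end{equation}

\begin{lemma}
\label{noise}
For $n\geq0$, $\delta>0$ and $E\in\mathscr F_n$ with $\PP(E)>0$,
\[
\PP(\rho_n>\delta\mid E)\leq2d\exp\Bigl(-\frac{\delta^2}{8dK^2\,b(n)}\Bigr).
\]
Moreover, $\rho_n\to0$ almost surely.
\end{lemma}

\begin{proof}
If $b(n)>\delta^2$, the right side exceeds $2e^{-1/8}>1$. Suppose that $b(n)\leq\delta^2$. If $\rho_n>\delta$, then $\|\xi_m-\xi_n\|>\delta/2$ for some $m\geq n$, so some coordinate of $\xi_m-\xi_n$ exceeds $\delta/(2\sqrt d)$ in absolute value. Because $E\in\mathscr F_n$, each coordinate of $\{\xi_m-\xi_n\}_{m\geq n}$ is a martingale under $\PP(\cdot\mid E)$, with increments bounded by $Ka(j)$. Applying \eqref{ah} to the $d$ coordinates, with $V=K^2b(n)$, gives the bound.

Taking $E=\Omega$ shows that $\rho_n\to0$ in probability. As $\rho_n$ is non-increasing, it tends to $0$ almost surely.
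\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{recur}]
Discard a null set, so that $\rho_n\to0$ and $\|W_j\|\leq K$ for all $j$. If $\rho_m\leq\delta$, then $X_m,\dots,X_n$ is a $\delta$-path for every $n>m$, with steps $a(j)$ and vectors $W_j$. Indeed, \eqref{step} is recursion \eqref{rec}, the sums in \eqref{small} are increments of $\xi$, and $a(j)\leq\sqrt{b(m)}\leq\delta$ for $j\geq m$. The duration $t(n)-t(m)$ tends to infinity with $n$. So Lemma \ref{long} gives, for every $m$ and every $\epsilon>0$,
\begin{equation}
\label{key}
X_m\in\cO'\ \text{ and }\ \rho_m\leq\delta(\epsilon)\quad\Longrightarrow\quad X_n\in N^\epsilon(A)\ \text{ for all large }n.
\end{equation}

Suppose that $X_m\in\cO'$ for infinitely many $m$. Since $\rho_m\to0$, for each $\epsilon>0$ the premise of \eqref{key} holds for some $m$. Hence $X_n\to A$, which proves the corollary.

Now fix $\epsilon_0>0$ with $N^{\epsilon_0}(A)\subseteq\cO'$, and put $\tilde K:=\delta(\epsilon_0)^2/(8dK^2)$. On the event $E\cap\{\rho_{n_0}\leq\delta(\epsilon_0)\}$, implication \eqref{key} shows that $X_n\in\cO'$ for all large $n$, and so $X_n\to A$ by the corollary. By Lemma \ref{noise},
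\[
\PP(X_n\to A\mid E)\geq\PP\bigl(\rho_{n_0}\leq\delta(\epsilon_0)\mid E\bigr)\geq1-2de^{-\tilde K/b(n_0)}.\qedhere
\]
\end{proof}

\section{Proof of the finite resets theorem (Thm.~\ref{resets})}
\label{proofreset}

Define $\rho_n$ as before, but with $W_j:=M_{j+1}/(1+\|X'_j\|)$. The variable $X'_j$ is a measurable function of $X_0,\dots,X_j$. So (A3)$'$ gives $\EE[W_j\mid\mathscr F_j]=0$ and $\|W_j\|\leq K$ almost surely, and Lemma \ref{noise} holds with the same proof. Fix a sample path on which $\rho_n\to0$ and $\|W_j\|\leq K$ for all $j$. If $m<n$, $\rho_m\leq\delta$ and no reset occurs strictly between $m$ and $n$, then $X'_m,X_{m+1},\dots,X_n$ is a $\delta$-path.

\medskip
\emph{Step 1 \textbf{(Finitely many resets)}:} Apply Lemma \ref{long} with $\epsilon=1$, taking for $\cO'$ an open ball about the origin that contains $x_*$ and $A$, and for $\cO$ a larger one. Suppose that there are infinitely many resets, and let $m_k$ be the index of the $k$th. For large $k$ we have
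\[
\rho_{m_k}\leq\delta(1),\qquad t(m_{k+1})-t(m_k)\geq2^kT_W\geq T(1),\qquad N^1(A)\subseteq r_kU.
\]
Since $X'_{m_k}=x_*\in\cO'$, the lemma gives $X_{m_{k+1}}\in N^1(A)\subseteq r_kU$. This contradicts the occurrence of a reset at $m_{k+1}$.

\medskip
\emph{Step 2 \textbf{(Convergence)}:} Let $k$ be the total number of resets, and now take for $\cO'$ an open ball about the origin that contains $r_kU$ and $A$. Beyond the last reset we have $X'_m=X_m$, and \eqref{key} holds. There are infinitely many later checks, and each finds $X_m\in r_kU\subseteq\cO'$. Since $\rho_m\to0$, implication \eqref{key} gives $X'_n\to A$.\qed

\section{Conclusions and directions for future work}
\label{concl}

The lock-in bound of \cite{yb}, its convergence criterion and its finite resets theorem all follow from one deterministic statement, Lemma \ref{long}, and one martingale estimate, Lemma \ref{noise}. The quantity $\rho_n$ that links them is defined without reference to the attracting set, so it serves for all attracting sets at once.

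As in \cite{yb}, the constant $\tilde K$ comes from a compactness argument and is not explicit. An explicit $\delta(\epsilon)$ for particular classes of maps $F$ would turn Lemmas \ref{long} and \ref{noise} into computable sample complexity bounds. It would also be useful to have an equally short argument for unbounded scaled noise, such as that of \cite{kamal}. This requires a new version of Lemma \ref{limit}, where the bound $\|w_j\|\leq K$ is used both for equicontinuity and in \eqref{freeze}.

\appendix

\section{Proof of inequality \eqref{ah}}
\label{app}

Let $\theta>0$. By convexity, $e^{\theta u}\leq\cosh(\theta c)+(u/c)\sinh(\theta c)$ for $|u|\leq c$. So the conditional expectation of $e^{\theta(S_{j+1}-S_j)}$ given the past is at most $\cosh(\theta c_j)\leq e^{\theta^2c_j^2/2}$. Hence $\EE e^{\theta S_m}\leq e^{\theta^2V/2}$ for all $m$. Doob's maximal inequality for the submartingale $e^{\theta S_m}$ gives $\PP(\sup_mS_m>\lambda)\leq e^{-\theta\lambda+\theta^2V/2}$. Take $\theta=\lambda/V$, and apply the same argument to $-S_m$.\qed

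\begin{thebibliography}{99}

\bibitem{kc}
H.~J. Kushner and D.~S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.

\bibitem{borkartxt}
V.~S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.

\bibitem{bhs}
M.~Bena\"im, J.~Hofbauer and S.~Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~1, pp.~328--348, 2005.

\bibitem{borkarlkp}
V.~S. Borkar, ``On the lock-in probability of stochastic approximation,'' \emph{Combin. Probab. Comput.}, vol.~11, pp.~11--20, 2002.

\bibitem{kamal}
S.~Kamal, ``On the convergence, lock-in probability, and sample complexity of stochastic approximation,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010. arXiv:1007.4684.

\bibitem{fr}
M.~Faure and G.~Roth, ``Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor,'' \emph{Math. Oper. Res.}, vol.~35, 2010. arXiv:0905.1858.

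\bibitem{yb}
V.~G. Yaji and S.~Bhatnagar, ``Analysis of stochastic approximation schemes with set-valued maps in the absence of a stability guarantee and their stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~65, no.~3, pp.~1100--1115, 2020. arXiv:1701.07590.

\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{cls}
F.~H. Clarke, Yu.~S. Ledyaev and R.~J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol.~149, pp.~69--114, 1998.

\bibitem{amp}
C.~Andrieu, \'E.~Moulines and P.~Priouret, ``Stability of stochastic approximation under verifiable conditions,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~1, pp.~283--312, 2005.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Machine Learning}, vol.~16, pp.~185--202, 1994.

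\bibitem{borkarmeyn}
V.~S. Borkar and S.~P. Meyn, ``The O.D.E. method for convergence of stochastic approximation and reinforcement learning,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~2, pp.~447--469, 2000.

\bibitem{aubin}
J.-P. Aubin and A.~Cellina, \emph{Differential Inclusions: Set-Valued Maps and Viability Theory}. Springer, 1984.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{azuma}
K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.

\end{thebibliography}
\end{document}
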